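# No-Regret Algorithms for Zero-Sum Games with Optimal Total Gap and Bounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic learning algorithm that stores a constant number of vectors and has optimal $O(\sqrt{\ln n/T})$ average regret against an adversary. When both players of an unknown $n\times m$ zero-sum game use it, the duality gaps of the strategies they play sum to $O(\sqrt{\ln n\ln m})$ over the entire infinite interaction. The best previous worst-case bounds under the same storage restriction grow as $\ln T$. Our bound matches a known lower bound for all deterministic dynamics, unless the game is extremely unbalanced. We obtain it by making the gap in round $t$ decay as $t^{-9/8}$, up to logarithmic factors, where earlier bounded-storage dynamics achieve $1/t$.

*JEL classification:* C72, C73

## 1. Introduction

The minimax theorem gives each player of a zero-sum game a strategy that secures the value of the game. Players who do not know the payoff matrix must find such strategies by playing. In the game $(-A,A)$, the error of a pair of mixed strategies is measured by its *duality gap*,
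$$\operatorname{gap}(x,y)=\max_{y'}x^{\mathrm T}Ay'-\min_{x'}x'^{\mathrm T}Ay .$$
If both players use the multiplicative weights update (MWU) algorithm, the gap of their average strategies after $T$ rounds is $O(1/\sqrt T)$ [6].

Daskalakis, Deckelbaum and Kim [5] showed that a no-regret algorithm can converge much faster against itself. For payoffs in $[-1,1]$ and $k=\max\{n,m\}$, their rate is $O(\ln k\,(\ln T+\ln^{3/2}k)/T)$. Their protocol is *strongly uncoupled*: the players initially know neither the matrix nor each other's number of strategies, and each stores only a constant number of vectors. The storage restriction keeps the players from simply reconstructing the matrix.

Optimistic algorithms later improved the rate to $O(\ln(nm)/T)$ [7, 13, 14]. Tsuchiya obtained $O(\sqrt{\ln n\ln m}/T)$ for players who know both dimensions [16], and proved a matching lower bound for deterministic dynamics [17].

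These results concern averages, in which the errors of different rounds can cancel. A stricter measure is the *total gap* $\sum_{t\le T}\operatorname{gap}(x_t,y_t)$. It is the sum of what the two players would have gained by best-responding in every round, that is, the sum of their dynamic regrets. Cai, Luo, Wei and Zheng [2] achieve gap $O(\ln(nm)/t)$ in round $t$, and hence total gap $O(\ln(nm)\ln T)$. With known dimensions this improves to $O(\sqrt{\ln n\ln m}\,\ln T)$, and the factor $\ln T$ is necessary for their dynamics [16]. Geometric rates are also known [18], but they depend on the conditioning of $A$.

To remove the factor $\ln T$ this way, one must converge faster than $1/t$. Karmarkar, O'Carroll and Sidford did so in the centralized setting, reaching gap $\epsilon$ with $\tilde O(\epsilon^{-8/9})$ and then $\tilde O(\epsilon^{-2/3})$ matrix-vector products [8, 9]. Simulating their algorithms through play would give a total gap polylogarithmic in $nm$. However, they store a model of $A$ whose rank can grow polynomially in $1/\epsilon$, which strongly-uncoupled players may not do. This leaves two questions. *Can strongly-uncoupled players keep their total gap bounded, uniformly over all games of a given size? Can they keep it as small as the optimal external regret?*

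We answer both in the affirmative, with an algorithm called NoRegretCG. Throughout, $n,m\ge2$, $L_-=\ln\min\{n,m\}$ and $L_+=\ln\max\{n,m\}$. All hidden constants are absolute.

**Theorem 1.** *NoRegretCG is deterministic and strongly uncoupled, and a player with $n$ strategies performs $O(n)$ real operations per round. For every sequence of payoffs $\ell_1,\ell_2,\ldots\in[-u,u]^n$ and all $T$, its strategies satisfy*
$$\frac1T\sum_{t=1}^T x_t^{\mathrm T}\ell_t\ \ge\ \max_{i\in[n]}\frac1T\sum_{t=1}^T\ell_t(i)-O\!\left(u\sqrt{\frac{\ln n}{T}}\right).$$

*If both players of a game $(-A,A)$ with $A\in[-u,u]^{n\times m}$ use NoRegretCG, then*
$$\sum_{t=1}^{\infty}\operatorname{gap}(x_t,y_t)=O\!\left(u\sqrt{\ln n\ln m}\right).$$
*More precisely, $\operatorname{gap}(x_t,y_t)=O(u\sqrt{L_-/t})$ for all $t$, and for all $t\ge L_+$,*
$$\operatorname{gap}(x_t,y_t)=O\!\left(u\sqrt{\frac{L_-}{L_+}}\left(\frac{L_+}{t}\right)^{9/8}\ln^4\frac{et}{L_+}\right).\tag{1}$$

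The gap is convex, and it bounds the distance of $x^{\mathrm T}Ay$ from the value. So the average payoffs and the average strategies both converge at rate $O(u\sqrt{\ln n\ln m}/T)$, which implies the main theorem of [5]. The total gap also bounds each player's swap regret, and his regret on any set of rounds. The bound (1) confirms, in the worst case, the suggestion in [5, footnote 7] that final strategies can converge faster than averages.

Together with the lower bound of [17], Theorem 1 determines the optimal total gap.

**Corollary 2.** *Let $u=1$ and $\log_2\max\{n,m\}\le\sqrt{\min\{n,m\}}$. For every $T$, the smallest worst-case total gap of a deterministic protocol over $T$ rounds is*
$$\Theta\!\left(\min\left\{T,\ \sqrt{TL_-},\ \sqrt{\ln n\ln m}\right\}\right),$$
*whether the players are strongly uncoupled or have unlimited storage and share all their observations.*

**Future work.** We do not claim that the exponent $9/8$ is optimal. With unlimited storage, the best exponent for deterministic matrix-vector algorithms in high dimension is $3/2$ [9, 10]. Like [5], we assume exact real arithmetic. Our use of conjugate gradients relies on this assumption, and we leave finite precision open. Our constants are large, and a simpler protocol would be of interest.

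**Structure.** Section 2 describes the model and our approach. Sections 3 to 5 give the high-level proof of Theorem 1, and Sections 6 to 8 supply the details. Section 9 proves Corollary 2.

## 2. The Model and an Outline of the Approach

By rescaling, we take $u=1$ from now on.

### 2.1. Learning from Experts

In round $t$, a learner chooses a distribution $x_t\in\Delta_n$ and then observes $\ell_t\in[-1,1]^n$. His *regret* is $\max_i\sum_t\ell_t(i)-\sum_t x_t^{\mathrm T}\ell_t$. His *instantaneous regret* in round $t$ is $\max_i\ell_t(i)-x_t^{\mathrm T}\ell_t\ge0$.

**Lemma 3** ([4, Section 2.3]). *MWU with a decreasing learning rate stores one vector and a counter, and has regret at most $5\sqrt{T\ln n}$ for all $T$.*

### 2.2. Strongly-Uncoupled Dynamics

In round $t$ the players choose $x_t\in\Delta_n$ and $y_t\in\Delta_m$. The row player observes $-Ay_t$ and the column player observes $A^{\mathrm T}x_t$. We use the restrictions of [5].

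1. **Initial knowledge.** A player knows only his role, his own number of strategies, and the payoff bound.
2. **Storage.** Between rounds he keeps a constant number of vectors of his own dimension and a constant number of scalars.
3. **Computation.** He performs polynomially many exact real operations per round.

Our players never pack information into the digits of a number. They do send one-bit signals by choosing between two strategies, much as the players of [5] announce failures. They use a few of these signals to learn $\ln n$ and $\ln m$ to within a factor of two.

Write $f(x)=\max_y x^{\mathrm T}Ay$ and $\phi(y)=\min_x x^{\mathrm T}Ay$. Then $\operatorname{gap}(x,y)=f(x)-\phi(y)\in[0,2]$. The gap in a round equals the sum of the two players' instantaneous regrets.

### 2.3. Outline of Our Approach

Following [5], we start from a centralized algorithm, simulate it through small perturbations of good strategies, and then protect the simulation against adversaries.

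The centralized algorithm has the outer structure of [8], which has precedents in [3, 11]. It takes long entropic proximal steps and searches for their lengths. A step that moves little is a nearly linear problem whose matrix has bounded Frobenius norm. This observation, and the balance that gives the exponent $8/9$, are due to [8]. We add two ingredients.

- **No stored model.** We solve the nearly linear problem by a contracting sequence of linear systems, and each system by conjugate gradients. It is classical that this method spends one iteration per outlying eigenvalue [1], and it does so without storing eigenvectors.

- **No extra dependence on the dimensions.** A total gap of $O(\sqrt{\ln n\ln m})$ leaves no room for a factor such as $\ln(L_+/L_-)$ in the cost of a step. A search that relies on Lipschitz continuity in the step length would incur this factor. We search only over multiples of $1/2$ and then take one ordinary extragradient step. A stability estimate in Hellinger distance (Lemma 10) shows that one of the two steps makes progress.

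## 3. A Minimization Scheme with Bounded Storage

Consider two parties, holding vectors in $\mathbb R^n$ and $\mathbb R^m$ respectively. An *exchange* between them is either a one-bit message, or the multiplication of one party's vector by $A$ or $A^{\mathrm T}$, with the result going to the other party.

Our scheme ProxCG has three parameters known to both parties: positive integers $\mu\ge\ln n$ and $\nu\ge\ln m$, and a power of two $\eta\ge2$. Put $N=\max\{\mu,\nu\}$.

**Theorem 4.** *ProxCG makes $O(N\eta^{8/3}\ln^3\eta)$ exchanges and outputs a pair of strategies with gap at most*
$$\sqrt{\min\{\mu,\nu\}/N}\;\eta^{-3}.$$
*Each party stores a constant number of vectors and scalars, does linear work between exchanges, and always knows which exchange comes next. Every vector that is multiplied has a coordinate sum, $0$ or $1$, known to both parties. Its $\ell_1$ norm is at most a number $R$ that depends only on $\mu,\nu,\eta$.*

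The proof is in Section 6.

## 4. Dynamics for Honest Players

In the protocol HonestCG, each player keeps the best strategy he has found so far, called his *incumbent*. He plays only small perturbations of it, and the perturbations carry the exchanges.

The players run ProxCG with $\eta=2,4,8,\ldots$. Its first output arrives only after order $L_+$ rounds, which is too late in an unbalanced game. They therefore also run MWU against best responses, once for each role. Section 7 specifies the protocol and proves the following.

**Theorem 5.** *HonestCG is strongly uncoupled and uses linear work per round. If both players follow it, then $\operatorname{gap}(x_t,y_t)\le40\sqrt{L_-/t}$ for all $t$, and (1) holds for all $t\ge L_+$.*

## 5. Dynamics with No Regret

The first bound of Theorem 5 involves the smaller dimension, so each player can monitor it knowing only his own.

In NoRegretCG, a player with $n$ strategies follows HonestCG until an *alarm* occurs. This happens if his instantaneous regret in some round $t$ exceeds $40\sqrt{\ln n/t}$. It also happens if an instruction is undefined, or asks him to play a vector that is not a mixed strategy. After an alarm he runs a fresh copy of MWU forever.

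**Theorem 6.** *Against any payoff sequence, NoRegretCG has regret at most $90\sqrt{T\ln n}$ for all $T$.*

**Theorem 7.** *If both players use NoRegretCG, no alarm occurs and the total gap is $O(\sqrt{\ln n\ln m})$.*

Both are proved in Section 8. Theorems 5, 6 and 7 together give Theorem 1.

## 6. Detailed Description of ProxCG

### 6.1. Choice of Norm and Divergence

A vector $z=(x,y)\in\mathbb R^{n+m}$ has a row block and a column block. Let $Z=\Delta_n\times\Delta_m$. Give coordinate $i$ the weight $\omega_i=\omega_R:=N/\mu$ in the row block and $\omega_i=\omega_C:=N/\nu$ in the column block. Both weights are at least $1$. Define
$$\gamma=\sqrt{\omega_R\omega_C}=\sqrt{N/\min\{\mu,\nu\}},\qquad Gz=\gamma\,(Ay,\,-A^{\mathrm T}x),\qquad \|z\|^2=\omega_R\|x\|_1^2+\omega_C\|y\|_1^2 .$$
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. The map $G$ is skew-symmetric and $|A_{ij}|\le1$, so
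$$\langle Gz,z\rangle=0,\qquad |\langle Gz,z'\rangle|\le\|z\|\,\|z'\|,\qquad |(Gz)_i|\le\omega_i\|z\|.\tag{2}$$

For $z,z'\in Z$, let
$$D(z,z')=\sum_i\omega_iz_i\ln\frac{z_i}{z_i'},\qquad J(z,z')=D(z,z')+D(z',z),\qquad H(z,z')^2=\sum_i\omega_i\left(\sqrt{z_i}-\sqrt{z'_i}\right)^2 .$$
The function $H$ is a metric. Pinsker's inequality and the standard bounds on Hellinger distance, applied in each block, give
$$\|z-z'\|^2\le2D,\qquad \|z-z'\|^2\le J,\qquad \tfrac14\|z-z'\|^2\le H^2\le D\le J.\tag{3}$$

### 6.2. Proximal Steps

Fix a *center* $z\in Z$ with positive coordinates and a length $s\ge0$. For $v\in\mathbb R^{n+m}$, define $P(v)=P_{z,s}(v)\in Z$ by
$$P(v)_i\ \propto\ z_i\exp\big(-s(Gv)_i/\omega_i\big),$$
normalized within each block. For $w=P(v)$ and $w'=P(v')$, the quantity
$$\omega_i\ln(w_i/w_i')+s\,(G(v-v'))_i\quad\text{is constant on each block.}\tag{4}$$

**Lemma 8.** *For $w=P(v)$ and $w'=P(v')$,*
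$$|\ln(w_i/w'_i)|\le2s\|v-v'\|\ \text{ for all } i,\qquad \|w-w'\|\le\sqrt{J(w,w')}\le s\|v-v'\|.$$
*Moreover, $P$ has a unique fixed point $z^*(z,s)$.*

*Proof.* By (2), corresponding exponents differ by at most $s\|v-v'\|$. The same then holds for the logarithms of the normalizers, which gives the first bound.

Each block of $w-w'$ sums to zero, so (4) gives
$$J(w,w')=-s\langle G(v-v'),w-w'\rangle\le s\|v-v'\|\,\|w-w'\|.$$
The second bound now follows from (3). A fixed point exists by Brouwer's theorem. For two fixed points, the displayed identity and (2) give $J=0$. ∎

The next lemma is Nemirovski's extragradient inequality [12], with an arbitrary guess $v$.

**Lemma 9.** *Let $w=P(v)$ and $z^+=P(w)$. For all $q\in Z$,*
$$s\langle Gw,w-q\rangle\le D(q,z)-D(q,z^+)-D(w,z)+\tfrac{s^2}{2}\|w-v\|^2 .$$

*Proof.* Since $z=P(0)$, applying (4) with $v'=0$ gives
$$s\langle Gw,z^+-q\rangle=D(q,z)-D(q,z^+)-D(z^+,z),$$
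$$s\langle Gv,w-z^+\rangle=D(z^+,z)-D(z^+,w)-D(w,z).$$
By (2) and (3), $s\langle G(w-v),w-z^+\rangle\le\frac{s^2}2\|w-v\|^2+D(z^+,w)$. Add the three relations. ∎

We also need to know that a point which $P$ barely moves is close to the fixed point. It is essential that $s$ multiplies only the quadratic term below.

**Lemma 10.** *Let $w\in Z$ and $h=H(P(w),w)$. Then $\|z^*(z,s)-w\|\le4h+24sh^2$.*

*Proof.* Write $z^*=z^*(z,s)$, $w'=P(w)$, $d=\|z^*-w\|$, $J=J(z^*,w')$ and $\lambda_i=\ln(z_i^*/w_i')$. Lemma 8 gives $|\lambda_i|\le\Lambda:=2sd$. By (4) and (2),
$$\sum_i\omega_i\lambda_i(z_i^*-w_i)=-s\langle G(z^*-w),z^*-w\rangle=0 .$$
Hence $J=\sum_i\omega_i\lambda_i(z_i^*-w'_i)=\sum_i\omega_i\lambda_i(w_i-w_i')$. Substitute
$$w_i-w'_i=\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2+2\sqrt{w_i'}\big(\sqrt{w_i}-\sqrt{w_i'}\big)$$
and apply Cauchy–Schwarz to get
$$J\le\Lambda h^2+2h\Big(\sum_i\omega_iw_i'\lambda_i^2\Big)^{1/2}.$$

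For every real $\lambda$ we have $\lambda(e^\lambda-1)\ge\lambda^2/(1+|\lambda|)$. Since $J=\sum_i\omega_iw_i'\lambda_i(e^{\lambda_i}-1)$, the sum under the root is at most $(1+\Lambda)J$. Therefore
$$J\le\Lambda h^2+2h\sqrt{(1+\Lambda)J}\le\Lambda h^2+\tfrac12J+2(1+\Lambda)h^2,$$
so $J\le(4+6\Lambda)h^2$.

By (3), $d\le\sqrt J+2h$. Thus $d^2\le2J+8h^2\le16h^2+24sh^2d$, which implies the claim. ∎

### 6.3. Linear Systems with Bounded Storage

We use the following standard facts about conjugate gradients (CG) [15, Lecture 38]. Let $Q$ be symmetric positive definite, write $|e|_Q^2=e^{\mathrm T}Qe$, and run CG on $Q\zeta=g$ starting from $0$.

- It stores a constant number of vectors and multiplies one search direction by $Q$ per iteration.
- Each search direction is the current residual minus its $Q$-orthogonal projection on the earlier directions.
- The $k$-th iterate $\zeta^k$ is the $Q$-orthogonal projection of $Q^{-1}g$ on $\operatorname{span}\{g,\ldots,Q^{k-1}g\}$.

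In particular, for every polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$,
$$|\zeta^k-Q^{-1}g|_Q\le\max_{\lambda\in\operatorname{spec}Q}|\pi(\lambda)|\cdot|Q^{-1}g|_Q.\tag{5}$$
If the residual vanishes early, we pad the run with zero directions.

**Lemma 11.** *Let $B\in\mathbb R^{n\times m}$ have Frobenius norm at most $\eta$, and put*
$$S=\begin{pmatrix}0&B\\-B^{\mathrm T}&0\end{pmatrix},\qquad \Gamma=1+\eta^2 .$$
*Given $r=(r_1,r_2)$, the two parties can compute $\zeta=(\zeta_1,\zeta_2)$ with $|(I+S)\zeta-r|\le|r|/8$, storing a constant number of vectors. They use a fixed sequence of $O(\eta^{2/3}\ln\eta)$ products with $B$ and $B^{\mathrm T}$, applied to vectors of Euclidean norm at most $\Gamma^{3/2}|r|$.*

*Proof.* Let $Q=I+BB^{\mathrm T}$ and $g=r_1-Br_2$. Then $I\preceq Q\preceq\Gamma I$ and $|Q^{-1}g|_Q\le|g|\le\sqrt\Gamma|r|$. The row party runs CG on $Q\zeta_1=g$, computing all inner products himself. The column party then sets $\zeta_2=r_2+B^{\mathrm T}\zeta_1$. With $e=\zeta_1-Q^{-1}g$, we have $(I+S)\zeta-r=(Qe,0)$. By (5),
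$$|Qe|\le\sqrt\Gamma\,|e|_Q\le\Gamma|r|\max_{\operatorname{spec}Q}|\pi| .$$

Let $\kappa=1+\eta^{4/3}$. Since $\operatorname{tr}BB^{\mathrm T}\le\eta^2$, at most $\eta^{2/3}$ eigenvalues $\lambda_j$ of $Q$ exceed $\kappa$. The product of the factors $1-\lambda/\lambda_j$ vanishes at these eigenvalues and lies in $[0,1]$ on $[1,\kappa]$.

Multiply it by the Chebyshev polynomial for $[1,\kappa]$ of degree $k_0=\lceil\sqrt\kappa\ln(16\Gamma)\rceil$, normalized to equal $1$ at $0$. On $[1,\kappa]$, the latter has absolute value at most $2\exp(-2k_0/\sqrt\kappa)\le1/(8\Gamma)$. Hence $\lceil\eta^{2/3}\rceil+k_0$ iterations suffice.

The vectors multiplied are $r_2$, $\zeta_1$, and $d$ and $B^{\mathrm T}d$ for each search direction $d$. The projection properties give $|\zeta_1|\le|Q^{-1}g|_Q$ and
$$\big(|d|^2+|B^{\mathrm T}d|^2\big)^{1/2}=|d|_Q\le|g-Q\zeta^k|_Q\le\Gamma|Q^{-1}g|_Q\le\Gamma^{3/2}|r| .\qquad∎$$

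### 6.4. The Local Routine

Fix a center $z$ and a length $s\in(0,\eta]$. The routine searches for $z^*(z,s)$ near $\hat z=(\hat x,\hat y)=P_{z,s}(z)$.

Let $W$ be the diagonal matrix with entries $\sqrt{\hat z_i/\omega_i}$. By Cauchy–Schwarz, $\|W\xi\|\le|\xi|$. Let $\mathcal T$ be the space of vectors $\xi$ for which both blocks of $W\xi$ sum to zero. The orthogonal projection $\Pi$ onto $\mathcal T$ acts on the two blocks by
$$\Pi_R=I-\sqrt{\hat x}\sqrt{\hat x}^{\mathrm T},\qquad \Pi_C=I-\sqrt{\hat y}\sqrt{\hat y}^{\mathrm T}.$$

The matrix $S=s\Pi WGW\Pi$ has the form in Lemma 11, with
$$B=s\,\Pi_R\operatorname{diag}(\sqrt{\hat x})\,A\operatorname{diag}(\sqrt{\hat y})\,\Pi_C,\qquad \|B\|_F^2\le s^2\sum_{i,j}\hat x_i\hat y_jA_{ij}^2\le\eta^2 .$$
Let $b=s\Pi WG(\hat z-z)$. By (2) and $\|W\xi\|\le|\xi|$,
$$|b|\le\eta\|\hat z-z\|.\tag{6}$$

Let $\psi(\tau)=\ln(1+\tau)$ for $|\tau|\le1/4$, extended to $\mathbb R$ by its tangent lines at $\pm1/4$. Then $|\psi'-1|\le1/3$ everywhere. Define
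$$\Psi(\xi)_i=\sqrt{\omega_i\hat z_i}\;\psi\!\left(\xi_i/\sqrt{\omega_i\hat z_i}\right),\qquad F(\xi)=\Pi\Psi(\xi)+S\xi+b .$$
The map $\xi\mapsto\Psi(\xi)-\xi$ is $\frac13$-Lipschitz. Finally, set $\delta=1/(200\eta^2)$.

**Algorithm 1: Local$(z,s)$**

1. Compute $\hat z$ and $b$, and set $\xi:=0$.
2. Repeat $\lceil\log_2(2\eta^2/\delta)\rceil$ times: obtain $\zeta$ from Lemma 11 with $r=F(\xi)$, and set $\xi:=\xi-\zeta$.
3. Set $v:=\hat z+W\xi$. Each party announces whether his block of $P_{z,s}(v)-v$ has $\|\cdot\|$-norm at most $\delta/2$.
4. If both do, *accept* and return $v$. Otherwise *reject*.

**Lemma 12.** *Local makes $O(\eta^{2/3}\ln^2\eta)$ exchanges. If it accepts, then $\|P_{z,s}(v)-v\|\le\delta$. It accepts whenever $\|z^*(z,s)-z\|\le1/(10\eta)$.*

*Proof.* The first two claims follow from Lemma 11 and Line 3.

We next show that every repetition halves $|F(\xi)|$, whatever the center. Since $r\in\mathcal T$, the construction in Lemma 11 gives $\zeta\in\mathcal T$, so all iterates lie in $\mathcal T$. As $S$ is skew-symmetric, $|\zeta|\le|(I+S)\zeta|\le\frac98|r|$. Now
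$$F(\xi-\zeta)=\big[r-(I+S)\zeta\big]+\Pi\big[\Psi(\xi-\zeta)-\Psi(\xi)+\zeta\big],$$
and therefore
$$|F(\xi-\zeta)|\le\tfrac18|r|+\tfrac13\cdot\tfrac98|r|=\tfrac12|F(\xi)|.\tag{7}$$

Suppose that $z^*=z^*(z,s)$ satisfies $\|z^*-z\|\le1/(10\eta)$. Lemma 8 gives $|\ln(z_i^*/\hat z_i)|\le1/5$, so $|z_i^*/\hat z_i-1|\le1/4$. Hence $\xi^*=W^{-1}(z^*-\hat z)\in\mathcal T$ satisfies
$$\Psi(\xi^*)_i=\sqrt{\omega_i\hat z_i}\,\ln(z_i^*/\hat z_i).$$
Apply $\Pi W$ to (4) with $v=z^*$ and $v'=z$. This map annihilates vectors that are constant on each block, so $F(\xi^*)=0$.

For $\xi\in\mathcal T$, skew-symmetry and $\psi'\ge2/3$ give $\langle F(\xi)-F(\xi^*),\xi-\xi^*\rangle\ge\frac23|\xi-\xi^*|^2$. Thus
$$\|v-z^*\|\le|\xi-\xi^*|\le\tfrac32|F(\xi)| .$$
Lemma 8 also gives $\|\hat z-z\|\le(s+1)\|z^*-z\|\le1/5$. So $|F(0)|=|b|\le\eta/5$ by (6). By Lemma 8 and (7), the final $v$ satisfies
$$\|P(v)-v\|\le(s+1)\|v-z^*\|\le2\eta\cdot\frac32\cdot\frac{\delta}{2\eta^2}\cdot\frac\eta5<\frac\delta2 .\qquad∎$$

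### 6.5. The ProxCG Algorithm

Let $\beta=1/(100\eta)$, so that $\eta\delta=\beta/2$, and let $K=16N/\beta^2$. By convention, Local$(z,0)$ accepts and returns $v=z$.

**Algorithm 2: ProxCG$(\mu,\nu,\eta)$**

Let $z$ be the pair of uniform strategies, and repeat the following $K$ times.

1. If Local$(z,\eta)$ accepts, set $s:=\eta$. Otherwise find by bisection an $s\in\{0,\frac12,1,\ldots,\eta-\frac12\}$ such that Local$(z,s)$ accepts and Local$(z,s+\frac12)$ rejects. Let $v$ be the output of Local$(z,s)$.
2. Set $w:=P_{z,s}(v)$ and $z^+:=P_{z,s}(w)$.
3. Set $w':=P_{z^+,1/2}(w)$ and $z^{++}:=P_{z^+,1/2}(w')$.
4. Add $w$ with weight $s$, and $w'$ with weight $\frac12$, to a running weighted average. Set $z:=z^{++}$.

Output the weighted average $\bar w$.

The bisection maintains an accepted lower endpoint and a rejected upper endpoint. It needs no monotonicity and makes $O(\ln\eta)$ calls.

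*Proof of Theorem 4.* Consider one iteration, and define $p\ge0$ by $p^2=D(w,z)+D(w',z^+)$. We have $\|w-v\|\le\delta$, so Lemma 8 gives
$$\|z^+-w\|\le\sqrt{J(z^+,w)}\le\eta\delta=\beta/2.\tag{8}$$

Apply Lemma 9 to Lines 2 and 3. The error term for Line 2 is at most $\beta^2/8$. By (3) and (8), the error term for Line 3 is
$$\tfrac18\|w'-w\|^2\le\tfrac14\|w'-z^+\|^2+\tfrac14\|z^+-w\|^2\le\tfrac12D(w',z^+)+\tfrac{\beta^2}{16}.$$
Hence, for all $q\in Z$,
$$s\langle Gw,w-q\rangle+\tfrac12\langle Gw',w'-q\rangle\le D(q,z)-D(q,z^{++})-\tfrac{p^2}2+\tfrac{\beta^2}4.\tag{9}$$

Call the iteration *short* if $s<\eta$. We claim that short iterations have $p\ge\beta$. Suppose instead that $p<\beta$. Since $z^+=P_{z,s}(w)$, we have $w'=P_{z,s+1/2}(w)$. By (3) and (8),
$$H(w',w)\le H(w',z^+)+H(z^+,w)\le\tfrac32\beta,\qquad \|w-z\|\le\sqrt2\beta .$$
Lemma 10, with length $s+\frac12\le\eta$, now gives
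$$\|z^*(z,s+\tfrac12)-z\|\le\sqrt2\beta+6\beta+54\eta\beta^2<8\beta<\frac1{10\eta}.$$
By Lemma 12, Local$(z,s+\frac12)$ accepts. This contradicts the choice of $s$ and proves the claim.

Let $K'$ be the number of short iterations and $\sigma$ the total weight. Sum (9) over all iterations. By (2), the left side becomes $-\sigma\langle G\bar w,q\rangle$, whose maximum over $q$ is $\sigma\gamma\operatorname{gap}(\bar w)$. The initial divergence is at most $\omega_R\ln n+\omega_C\ln m\le2N$. Therefore
$$0\le\sigma\gamma\operatorname{gap}(\bar w)\le2N+(K-2K')\beta^2/4\le6N .$$
Nonnegativity forces $K'\le3K/4$, so $\sigma\ge K\eta/4=4N\eta/\beta^2$. It follows that
$$\operatorname{gap}(\bar w)\le\frac{3\beta^2}{2\gamma\eta}\le\frac1{\gamma\eta^3}.$$

The number of exchanges is $K\cdot O(\ln\eta)\cdot O(\eta^{2/3}\ln^2\eta)=O(N\eta^{8/3}\ln^3\eta)$. Their order depends only on the parameters and the announced bits. Every other operation acts within one block and takes linear time. The loops are nested to constant depth, and each keeps a constant number of variables.

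It remains to bound the vectors multiplied by $A$ or $A^{\mathrm T}$. They are strategies, blocks of some $v=\hat z+W\xi$, or vectors $\operatorname{diag}(\sqrt{\hat x})\Pi_Rd$ and $\operatorname{diag}(\sqrt{\hat y})\Pi_Cd$ arising in products with $B^{\mathrm T}$ and $B$. The first two kinds sum to $1$. The last kind sums to $0$ and has $\ell_1$ norm at most $|d|$.

By (7), every residual has norm at most $|b|$, and every iterate has $|\xi|\le\frac94|b|\le\Gamma^{3/2}|b|$. By (6), $|b|\le2\eta\sqrt{\omega_R+\omega_C}$. With Lemma 11, we may therefore take
$$R=1+2\eta\,\Gamma^{3/2}\sqrt{\omega_R+\omega_C}.\qquad∎$$

## 7. The HonestCG Protocol

### 7.1. The Opening

In round 1, both players play uniformly. In rounds 2 and 3, a player repeats his strategy if it is a best response to the last payoff vector. Otherwise he *moves* to a pure best response.

If the row player moves from $x$ to $x'$ in response to $y$, then $(x'-x)^{\mathrm T}Ay\ne0$, so $A^{\mathrm T}x'\ne A^{\mathrm T}x$. The same holds for the column player. Every move is thus visible to the opponent, and after round 3 both players know who has moved.

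If some player has never moved, the pair played in round 2 is an exact equilibrium. Indeed, his opponent is best-responding to his unchanged strategy, and he declined to move afterwards. The players then repeat that pair forever, and Theorem 5 holds trivially.

Otherwise, each player stores the two strategies of his first move. His opponent stores the two distinct payoff vectors they produced.

### 7.2. The Probe and Evaluate Routines

The incumbents $\bar x,\bar y$ are initially uniform. A *probe* is the small-mixture device of [5]. Each player submits a strategy, $x$ or $y$, using his incumbent if he has nothing to send. The players play $(\bar x,\bar y)$ for one round. In the next round, say round $t$, they play
$$(1-t^{-2})(\bar x,\bar y)+t^{-2}(x,y).$$
By linearity, the row player recovers $Ay$ and the column player recovers $A^{\mathrm T}x$. Incumbents change only between probes. By convexity, every round $t$ after the opening satisfies
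$$\operatorname{gap}(x_t,y_t)\le\operatorname{gap}(\bar x,\bar y)+2t^{-2}.\tag{10}$$

An exchange takes at most two probes. To send a bit, a player submits one of his two stored strategies. To multiply a vector $a$ with known sum $c\in\{0,1\}$ and $\|a\|_1\le R$, let $a^-\ge0$ be its negative part. He submits the two strategies
$$a'=\frac{a^-+(R-\|a^-\|_1)e_1}{R},\qquad a''=\frac{a+Ra'}{R+c},$$
where $e_1$ is the first basis vector. The opponent combines the results using $a=(R+c)a''-Ra'$.

To *evaluate* a pair $(x,y)$, the players probe it and then probe their best responses $(x',y')$ to it. The row player learns $f(x)=x^{\mathrm T}Ay'$, and the column player learns $\phi(y)=x'^{\mathrm T}Ay$. From the first evaluation on, $\bar x$ is the evaluated strategy with the smallest $f$, and $\bar y$ is the one with the largest $\phi$. So the gap of the incumbents is at most that of every pair evaluated so far.

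### 7.3. The Three Threads

After the opening, three threads take turns, one probe at a time.

1. In iteration $j$ of the first thread, the row player submits the next strategy $p_j$ of a copy of MWU. The column player then submits a best response $q_j$ to it, and the row player feeds $-Aq_j$ to MWU. They evaluate the running averages $(\bar p_j,\bar q_j)$.
2. The second thread is the first with the roles interchanged.
3. In the third thread, for $i=0,1,\ldots$, each player signals whether $2^i$ is smaller than the natural logarithm of his number of strategies, until neither does. Both then know the least numbers $\mu,\nu\in\{1,2,4,\ldots\}$ with $\mu\ge\ln n$ and $\nu\ge\ln m$. For $\eta=2,4,8,\ldots$, they run ProxCG$(\mu,\nu,\eta)$ and evaluate its output.

### 7.4. Bounding the Gap

*Proof of Theorem 5.* The bounds on storage and work follow from Theorem 4 and the description above.

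In the first thread, convexity and Lemma 3 give
$$f(\bar p_j)\le\frac1j\sum_{i\le j}p_i^{\mathrm T}Aq_i\le\phi(\bar q_j)+5\sqrt{\frac{\ln n}{j}}.$$
The second thread gives the same bound on the gap with $\ln m$.

An iteration of either thread takes four probes, so iteration $j$ ends by round $3+24j$. For $t\ge54$, both threads have completed at least $t/48$ iterations before round $t$. By (10),
$$\operatorname{gap}(x_t,y_t)\le5\sqrt{48L_-/t}+2t^{-2}\le40\sqrt{L_-/t}.$$
For $t<54$ the right side exceeds $2$, so the bound holds for all $t$.

In the third thread, $L_+\le N\le2L_+$ and $\min\{\mu,\nu\}\le2L_-$. The initial signals take $O(1+\ln N)$ probes, and the bounds on the costs of successive runs grow geometrically. So there is an absolute constant $C\ge1$ such that the output for $\eta$ is evaluated before round $CL_+\eta^{8/3}\ln^3\eta$. By Theorem 4, its gap is at most $\sqrt{2L_-/L_+}\,\eta^{-3}$.

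Let $\tau=t/L_+\ge1$. If $\tau<C\,2^{8/3}\ln^32$, then (1) follows from the first bound. Otherwise, let $\eta\ge2$ be the largest power of two with $C\eta^{8/3}\ln^3\eta\le\tau$. Then $\eta\le\tau$ and $\tau<C(2\eta)^{8/3}\ln^3(2\tau)$. Hence
$$\eta^{-3}=O\big(\tau^{-9/8}\ln^{27/8}(2\tau)\big).$$
Now (10) gives (1), because $t^{-2}=O\big(L_-^{1/2}L_+^{5/8}t^{-9/8}\big)$. ∎

## 8. The NoRegretCG Protocol

### 8.1. Bounding the Regret

*Proof of Theorem 6.* Fix an expert. The rounds before an alarm contribute at most
$$\sum_{t\le T}40\sqrt{\ln n/t}\le80\sqrt{T\ln n}$$
to the regret against that expert. A round that triggers an alarm contributes at most $2$. By Lemma 3, the remaining rounds contribute at most $5\sqrt{T\ln n}$. The total is at most $90\sqrt{T\ln n}$. ∎

### 8.2. Total Gap with Honest Players

*Proof of Theorem 7.* Until the first alarm, play coincides with HonestCG, in which every instruction is valid. Each player's instantaneous regret is at most the gap, which is at most $40\sqrt{L_-/t}$ by Theorem 5. This is within both players' thresholds, so no alarm occurs.

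The rounds $t<L_+$ contribute at most $80\sqrt{L_-L_+}$ to the total gap. For $\tau\ge1$ we have $\tau^{-9/8}\ln^4(e\tau)=O(\tau^{-17/16})$. Also,
$$\sum_{t\ge L_+}(L_+/t)^{17/16}\le1+16L_+ .$$
By (1), the remaining rounds therefore contribute $O(\sqrt{L_-/L_+}\cdot L_+)$. Both contributions are $O(\sqrt{\ln n\ln m})$. ∎

## 9. Optimality of the Total Gap

Put $k_-=\min\{n,m\}$ and $k_+=\max\{n,m\}$. We use the following lower bound of Tsuchiya.

**Theorem 13** ([17, Theorem 4]). *Let $T\ge1$ and $\kappa=\min\{T,k_-,\log_2k_+\}$. Consider any deterministic protocol whose players know $n$, $m$, $T$ and all past strategies and payoff vectors of both players. There is a matrix $A\in[-1,1]^{n\times m}$ on which the two regrets after $T$ rounds sum to at least*
$$\tfrac1{384}\min\left\{\kappa,\ \sqrt{\kappa\ln(ek_-/\kappa)}\right\}.$$

*Proof of Corollary 2.* The upper bound follows from $\operatorname{gap}\le2$ and Theorem 1.

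For the lower bound, the total gap is at least the sum of the two regrets. The hypothesis gives $\kappa=\min\{T,\log_2k_+\}\le\sqrt{k_-}$, so $\ln(ek_-/\kappa)\ge L_-/2$. Theorem 13 then yields a total gap of
$$\Omega\left(\min\left\{T,\ L_+,\ \sqrt{TL_-},\ \sqrt{L_-L_+}\right\}\right).$$
Since $L_+\ge\sqrt{L_-L_+}=\sqrt{\ln n\ln m}$, this is the claimed bound. ∎

## References

[1] O. Axelsson and G. Lindskog. On the Rate of Convergence of the Preconditioned Conjugate Gradient Method. *Numerische Mathematik*, 48:499–523, 1986.

[2] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng. From Average-Iterate to Last-Iterate Convergence in Games: A Reduction and Its Applications. In *NeurIPS*, 2025.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a Ball Optimization Oracle. In *NeurIPS*, 2020.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

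[5] C. Daskalakis, A. Deckelbaum, and A. Kim. Near-Optimal No-Regret Algorithms for Zero-Sum Games. *Games and Economic Behavior*, 92:327–348, 2015.

[6] Y. Freund and R. Schapire. Adaptive Game Playing Using Multiplicative Weights. *Games and Economic Behavior*, 29:79–103, 1999.

[7] E. A. Kangarshahi, Y.-P. Hsieh, M. F. Sahin, and V. Cevher. Let's Be Honest: An Optimal No-Regret Framework for Zero-Sum Games. In *ICML*, 2018.

[8] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving Zero-Sum Games with Fewer Matrix-Vector Products. arXiv:2509.04426.

[9] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving Matrix Games with Near-Optimal Matvec Complexity. arXiv:2601.02347.

[10] G. Kornowski and O. Shamir. The Oracle Complexity of Simplex-Based Matrix Games. arXiv:2412.06990.

[11] R. Monteiro and B. Svaiter. Iteration-Complexity of a Newton Proximal Extragradient Method for Monotone Variational Inequalities and Inclusion Problems. *SIAM Journal on Optimization*, 22(3):914–935, 2012.

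[12] A. Nemirovski. Prox-Method with Rate of Convergence $O(1/t)$ for Variational Inequalities with Lipschitz Continuous Monotone Operators and Smooth Convex-Concave Saddle Point Problems. *SIAM Journal on Optimization*, 15(1):229–251, 2004.

[13] A. Rakhlin and K. Sridharan. Optimization, Learning, and Games with Predictable Sequences. In *NeurIPS*, 2013.

[14] V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire. Fast Convergence of Regularized Learning in Games. In *NeurIPS*, 2015.

[15] L. N. Trefethen and D. Bau. *Numerical Linear Algebra*. SIAM, 1997.

[16] T. Tsuchiya. Tight Regret Upper and Lower Bounds for Optimistic Hedge in Two-Player Zero-Sum Games. arXiv:2510.11691.

[17] T. Tsuchiya. Minimax Optimal Regret in Matrix Games. arXiv:2611.31149.

[18] C.-Y. Wei, C.-W. Lee, M. Zhang, and H. Luo. Linear Last-Iterate Convergence in Constrained Saddle-Point Optimization. In *ICLR*, 2021.
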